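# Doubly-Competitive Distribution Estimation by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Orlitsky (2019) showed that a single near-linear-time estimator learns every discrete distribution almost as well as the best natural estimator that knows the distribution. With high probability, its excess KL loss is $\tilde{\mathcal O}(D_\Phi/n)$, where $D_\Phi$ is the number of distinct positive multiplicities in a sample of size $n$. We give a short, self-contained proof of this theorem, with the explicit bound $\mathcal O(D_\Phi\log^5 n/n)$ for every alphabet size and a fixed sample size. Our estimator is the Good–Turing formula, with the one count it uses replaced by a Lagrange interpolant from a coarse grid. The interpolation remainder bounds its bias, and Bernstein's inequality bounds its fluctuations.

## 1. Introduction

Over a large alphabet, no estimator can learn every distribution from a small sample. Competitive estimation asks instead for an estimator that does almost as well as a reasonably restricted genie. The next two subsections set up this problem and review the known approaches.

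### 1.1. Distribution Estimation

Let $\Delta_k$ be the set of distributions on $[k]:=\{1,\dots,k\}$, and let $X^n$ consist of $n$ independent draws from an unknown $p\in\Delta_k$. An estimator outputs a distribution $q=\hat p(X^n)$ and incurs the loss
$$D(p\,\|\,q):=\sum_x p_x\log\frac{p_x}{q_x}.$$
Logarithms are natural, and terms of zero mass are omitted. An estimator is *natural* if symbols that appear equally often receive equal probabilities. The genie knows $p$ but must be natural.

### 1.2. Previous Works

**Worst-case competitive.** Good (1953) introduced the Good–Turing estimator and advised smoothing the counts on which it relies. Acharya et al. (2013) estimated the total probabilities of equally frequent symbols to KL error $\tilde{\mathcal O}(n^{-1/2})$, using linear combinations of neighboring counts. Orlitsky and Suresh (2015) showed that this task is equivalent to competing with the natural genie.

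**Doubly competitive.** Hao and Orlitsky (2019) modified the estimator of Acharya et al. and obtained the sample-dependent bound $\tilde{\mathcal O}(D_\Phi/n)$. They later showed that it is optimal up to logarithmic factors (Hao & Orlitsky, 2020). We know of no other proof of the upper bound. Han et al. (2025) analyze nonparametric maximum likelihood against a weaker, permutation-invariant genie. Their bound concerns worst-case expected loss under Poisson sampling and does not imply the theorem considered here.

**Drawbacks.** The estimators of Acharya et al. and of Hao and Orlitsky switch among three rules according to thresholds on the observed counts. The rules are empirical frequency, Good–Turing, and a formula that multiplies a random count by a ratio of two estimated expectations. An analysis must cover each rule, the random choice among them, and the ratio, whose numerator and denominator are correlated.

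## 2. New Results

We show that one linear statistic per multiplicity suffices, with coefficients fixed before the sample is drawn. Its error is a sum over symbols, so the analysis reduces to a calculation with a single Poisson variable.

### 2.1. Definitions

**General notation.** The *multiplicity* $N_x$ counts the occurrences of $x$ in $X^n$. The *prevalence* $\Phi_\mu$ counts the symbols of multiplicity $\mu$. Let
$$U:=\{\mu\ge0:\Phi_\mu>0\},\qquad D_\Phi:=|U\setminus\{0\}|.$$
It is convenient to scale probabilities by $n$:
$$\lambda_x:=np_x,\qquad S_\mu:=\sum_x\lambda_x\mathbb 1_{N_x=\mu},\qquad\text{so that}\quad \sum_{\mu\in U}S_\mu=n.$$
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.

**Excess loss.** The excess loss of $\hat p$ is
$$\tilde\ell_{X^n}(p,\hat p):=D(p\,\|\,\hat p(X^n))-\min_{\hat q\text{ natural}}D(p\,\|\,\hat q(X^n)).$$

### 2.2. Main Results

Section 4 defines an explicit natural estimator $\hat p$, computable in near-linear time, with the following guarantee.

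**Theorem 1.** *For all $n\ge2$, all $k$, and all $p\in\Delta_k$, with probability at least $1-n^{-8}$ over $X^n\sim p$,*
$$\tilde\ell_{X^n}(p,\hat p)\lesssim\frac{D_\Phi\log^5 n}{n}.$$

**Relation to the original statement.** This is the guarantee of Theorem 1 in Hao and Orlitsky (2019), attained by a simpler estimator. We make no claim about their particular formula.

The excess loss is evaluated at the distribution that generated the sample, as in their own restatement (Hao & Orlitsky, 2020, Section 2.3). The 2019 notation could also be read as a maximum over all distributions after the sample is fixed, but no estimator satisfies that reading. For $k=2$ and a constant sample, $D_\Phi=1$, yet one of the two point masses forces an excess loss of at least $\log2$.

**Sources of the ideas.** The reduction to estimating the $S_\mu$ is due to Orlitsky and Suresh (2015), and we reprove it below. Combining rescaled neighboring prevalences, and viewing the bias as a polynomial-approximation error, goes back to Acharya et al. (2013). Poisson sampling and the chi-squared bound on KL divergence are standard. What we add is the coarse-grid interpolation formula, which estimates $S_\mu$ directly, and its analysis.

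**Outline.** Section 3 records the theorem's implications, Section 4 constructs the estimator, and Section 5 contains the whole proof.

## 3. Global and Local Competitiveness

**Corollary 1.** *For all $n\ge 2$ and $p\in\Delta_k$,*
$$\mathbb E\,\tilde\ell_{X^n}(p,\hat p)\lesssim\frac{\mathbb E[D_\Phi]\log^5n}{n}\lesssim\frac{\min\{k,\sqrt n\}\log^5n}{n}.$$

Indeed, the excess loss is always $\mathcal O(\log n)$, as noted at the end of Section 5, so the exceptional event in Theorem 1 is negligible. For the second inequality, use $D_\Phi\le k$ and $1+2+\dots+D_\Phi\le n$.

The quantity $\mathbb E[D_\Phi]$ does not involve the estimator. Hence the guarantees that Hao and Orlitsky obtain by bounding it for structured families apply to $\hat p$ as well.

## 4. The Estimator

**Intuition.** Good–Turing estimates $S_\mu$ by $(\mu+1)\Phi_{\mu+1}$. For large $\mu$, its error is roughly $\mu\sqrt{\Phi_\mu}$, while the theorem calls for roughly $\sqrt{\mu\Phi_\mu}$. The reason is that $S_\mu$ fluctuates together with $\Phi_\mu$, and not with $\Phi_{\mu+1}$.

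We therefore interpolate the value at $\mu+1$ from the grid $\mu,\ \mu\pm w,\ \mu\pm2w,\dots$. Since $\mu+1$ is close to the central node, $\Phi_\mu$ receives weight nearly one, and every other node receives weight $\mathcal O(1/w)$. This cuts the noise by a factor of $w$. Poisson probabilities are smooth enough to allow $w$ to be almost $\sqrt\mu$.

**Details.** Let $L:=\lceil20\log n\rceil$, so that $L\ge14$ and $e^{-L}\le n^{-20}$. For $\mu\ge4L^3$, define the step, the rescaling factors, and the Lagrange weights by
$$w:=\Big\lfloor\sqrt{\mu/L^3}\Big\rfloor\ge2,\qquad b_d:=\frac{(\mu+d)!}{\mu!\,\mu^d},\qquad c_j:=\prod_{\substack{-L\le i\le L\\ i\ne j}}\frac{1/w-i}{j-i}.$$
Their dependence on $\mu$ is suppressed. In this notation, the Good–Turing estimate is $\mu\, b_d\Phi_{\mu+d}$ at $d=1$. Set
$$T_\mu:=\begin{cases}(\mu+1)\,\Phi_{\mu+1},&\mu<4L^3,\\[4pt] \displaystyle\mu\sum_{j=-L}^{L}c_j\,b_{jw}\,\Phi_{\mu+jw},&\mu\ge4L^3.\end{cases}$$
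The estimator truncates these values from below and normalizes:
$$\hat S_\mu:=\max\{T_\mu,L^5\},\qquad \hat n:=\sum_{\mu\in U}\hat S_\mu,\qquad \hat p_x:=\frac{\hat S_{N_x}}{\hat n\,\Phi_{N_x}}.$$

**Running time.** Sorting the sample yields all prevalences in time $\mathcal O(n\log n)$. For $\mu\ge4L^3$, the required $b_d$ take $\mathcal O(Lw)$ arithmetic operations by recursion on $d$, and the $c_j$ take $\mathcal O(L^2)$. Both costs are $\mathcal O(\mu)$, and $\sum_{\mu\in U}\mu\le n$. Thus $\mathcal O(n)$ further operations suffice, with the common probability of the unseen symbols stored once.

## 5. Proof of Theorem 1

Besides the Chernoff bound, we use two textbook facts.

*Lagrange remainder* (Davis, 1963, Chapter 3). Let $P$ be the polynomial of degree less than $m$ that agrees with a smooth function $f$ at distinct nodes $t_1,\dots,t_m$. Then $f(t)-P(t)=f^{(m)}(\xi)\prod_i(t-t_i)/m!$ for some $\xi$ in the convex hull of $t$ and the nodes.

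*Bernstein's inequality* (Boucheron et al., 2013, Chapter 2). If the variables $W_x$ are independent and $|W_x|\le B$, then with probability at least $1-2e^{-L}$,
$$\Big|\sum_x(W_x-\mathbb EW_x)\Big|\le\sqrt{2L\sum_x\mathbb EW_x^2}+2BL.$$

### 5.1. The Weights

**Lemma 1.** *For $w\ge 2$, we have $1-1/w\le c_0\le1$, and $|c_j|\le2/(w|j|)$ for $j\ne0$. Moreover, whenever $|a|\le5/L$,*
$$\Big|\sum_{j=-L}^Lc_je^{aj}-e^{a/w}\Big|\le e^{-L}.$$

*Proof.* Put $t:=1/w\le1/2$. Then $c_0=\prod_{i=1}^L(1-t^2/i^2)$, which is at most $1$ and at least $1-2t^2\ge1-t$. Also,
$$\omega:=\prod_{i=-L}^L|t-i|=t\,c_0\,(L!)^2\le t\,(L!)^2.$$
Hence, for $j\ne0$,
$$|c_j|=\frac{\omega}{|j-t|\,(L+j)!\,(L-j)!}\le\frac{t}{|j-t|}\le\frac{2t}{|j|}.$$
The sum in the lemma is the value at $t$ of the polynomial interpolating $s\mapsto e^{as}$ at $-L,\dots,L$. Since $|a|\le5/L<1/e$, the remainder is at most
$$|a|^{2L+1}e^{|a|L}\frac{\omega}{(2L+1)!}\le e^{-2L-1}e^5\le e^{-L}.\qquad\square$$

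### 5.2. A Single Symbol

Let $h_\mu(\nu)$ be the coefficient of $\Phi_\nu$ in $T_\mu$, so that $T_\mu=\sum_xh_\mu(N_x)$. In the interpolation case, $Lw\le\sqrt{\mu/L}$. Therefore, in both cases,
$$h_\mu(\nu)\ne0\quad\Longrightarrow\quad|\sqrt\nu-\sqrt\mu|\le1.\tag{1}$$

**Lemma 2.** *Suppose that $|\sqrt\lambda-\sqrt\mu|\le2\sqrt L$. Let $N\sim\mathrm{Poi}(\lambda)$, $Z:=\lambda\mathbb 1_{N=\mu}$, and $Y:=h_\mu(N)-Z$. Then*
$$|\mathbb EY|\le2e^{-L}\,\mathbb EZ,\qquad \mathbb EY^2\lesssim L^3\,\mathbb EZ,\qquad Y^2\lesssim L^3(\mu+L).$$

*Proof.* Write $\pi_\nu:=\Pr(N=\nu)$, so that $\mathbb EZ=\lambda\pi_\mu$.

First let $\mu<4L^3$. The identity $(\mu+1)\pi_{\mu+1}=\lambda\pi_\mu$ gives $\mathbb EY=0$ and $\mathbb EY^2=(\mu+1+\lambda)\,\mathbb EZ$. All three claims follow, because $|Y|\le\mu+1+\lambda\lesssim\mu+L\lesssim L^3$.

Now let $\mu\ge4L^3$. Then $|\sqrt{\lambda/\mu}-1|\le2\sqrt{L/\mu}\le1/14$, which implies
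$$\mu\le2\lambda,\qquad|\lambda-\mu|\le5\sqrt{L\mu},\qquad|\log(\lambda/\mu)|\le5\sqrt{L/\mu}.$$
In particular, $a:=w\log(\lambda/\mu)$ satisfies $|a|\le5/L$. By the definition of $b_d$,
$$b_{jw}\,\pi_{\mu+jw}=\pi_\mu\,(\lambda/\mu)^{jw}=\pi_\mu e^{aj}.\tag{2}$$
Since $\lambda=\mu e^{a/w}$, Lemma 1 gives the first claim:
$$|\mathbb EY|=\mu\pi_\mu\Big|\sum_jc_je^{aj}-e^{a/w}\Big|\le2e^{-L}\,\mathbb EZ.$$

For $|d|\le Lw\le\sqrt{\mu/L}$, the number $b_d$ is a product of $|d|$ factors of the form $(\mu+i)/\mu$ or $\mu/(\mu-i)$, with $0\le i\le|d|$. Each factor lies in $[1,1+2|d|/\mu]$, so
$$1\le b_d\le e^{2d^2/\mu}\le2.\tag{3}$$
The variable $Y$ vanishes unless $N=\mu+jw$ for some $|j|\le L$. By (2) and (3), each of these events has probability at most $e^5\pi_\mu$. On it, $Y$ equals $\mu(c_0-1)+(\mu-\lambda)$ if $j=0$, and $\mu c_jb_{jw}$ otherwise. In either case, Lemma 1 and $\mu/w\le2\sqrt{L^3\mu}$ give
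$$Y^2\lesssim\frac{L^3\mu}{1+j^2}.$$
This proves the third claim. Summing over $j$ yields $\mathbb EY^2\lesssim L^3\mu\pi_\mu\lesssim L^3\,\mathbb EZ$. $\square$

### 5.3. Summing over Symbols

**Lemma 3.** *With probability at least $1-n^{-8}$ over $X^n\sim p$, every $\mu\in U$ satisfies*
$$(T_\mu-S_\mu)^2\lesssim L^5(S_\mu+L).$$

*Proof.* We first take the $N_x\sim\mathrm{Poi}(\lambda_x)$ to be independent, keeping $n$, $L$, and the functions $h_\mu$ fixed.

*Localization.* Let $G$ be the event that $|\sqrt{N_x}-\sqrt{\lambda_x}|\le\sqrt L$ for all $x$. The Chernoff exponent for either tail of $\mathrm{Poi}(\lambda)$ at $u$ is $u\log(u/\lambda)-u+\lambda$. It is at least $(\sqrt u-\sqrt\lambda)^2$, because $\log(u/\lambda)\ge2(1-\sqrt{\lambda/u})$. So a symbol with $\lambda_x\ge1$ violates $G$ with probability at most $2e^{-L}\le2\lambda_xe^{-L}$. A symbol with $\lambda_x<1$ violates $G$ only if $N_x\ge L$, which has probability at most $\mathbb E\binom{N_x}{L}=\lambda_x^L/L!\le\lambda_xe^{-L}$. Summing over $x$ gives $\Pr(G^c)\le2ne^{-L}$, whatever the alphabet size.

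*Concentration.* Fix $\mu\in\{0,\dots,n\}$ and consider the deterministic set
$$A:=\{x:|\sqrt{\lambda_x}-\sqrt\mu|\le2\sqrt L\}.$$
For $x\in A$, define $Y_x$ and $Z_x$ as in Lemma 2, and let $Q:=\sum_{x\in A}\mathbb EZ_x\le n$. On $G$, (1) shows that only symbols in $A$ contribute to $T_\mu$ or $S_\mu$, so
$$S_\mu=\sum_{x\in A}Z_x,\qquad T_\mu-S_\mu=\sum_{x\in A}Y_x.$$
Apply Bernstein's inequality to each of the two sums over $A$, without conditioning on $G$. Suppose that $G$ and both resulting bounds hold.

For the first sum, $0\le Z_x\le B:=2\mu+8L$. Hence $Q\le S_\mu+\sqrt{2LBQ}+2BL$, and so $Q\le2S_\mu+6BL$. The second sum has mean at most $2ne^{-L}\le1$ in absolute value, by Lemma 2. The other two bounds of that lemma then give
$$(T_\mu-S_\mu)^2\lesssim1+L^4Q+L^5(\mu+L)\lesssim L^4S_\mu+L^5(\mu+L).$$
If $\mu\in U$, some symbol has $N_x=\mu$. On $G$ this forces $\mu\le2\lambda_x+2L\le2S_\mu+2L$, and the claimed inequality follows.

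*Fixed sample size.* The total failure probability over $0\le\mu\le n$ is at most $(2n+4(n+1))e^{-L}\le8n^{-19}$. Conditioned on $\sum_xN_x=n$, the multiplicities are distributed as those of $X^n\sim p$. This event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. The conditional failure probability is therefore at most $8e\,n^{-18.5}\le n^{-8}$. $\square$

### 5.4. The Excess Loss

If a natural estimate $q$ gives total mass $m_\mu$ to the symbols of multiplicity $\mu$, then
$$D(p\,\|\,q)=\sum_xp_x\log\frac{\lambda_x\Phi_{N_x}}{S_{N_x}}+\sum_{\mu\in U}\frac{S_\mu}{n}\log\frac{S_\mu/n}{m_\mu}.$$
The first sum does not depend on $q$. The second is a KL divergence, which the genie can make zero, so it equals the excess loss. Taking $m_\mu=\hat S_\mu/\hat n$ and using $\log u\le u-1$ twice, we get
$$n\,\tilde\ell_{X^n}(p,\hat p)=\sum_{\mu\in U}S_\mu\log\frac{S_\mu}{\hat S_\mu}+n\log\frac{\hat n}{n}\le\sum_{\mu\in U}\frac{(S_\mu-\hat S_\mu)^2}{\hat S_\mu}.\tag{4}$$

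Assume the event of Lemma 3, fix $\mu\in U$, and put $\delta:=|S_\mu-\hat S_\mu|$. Since $S_\mu\ge0$, we have $\delta\le|T_\mu-S_\mu|+L^5$. Together with $\hat S_\mu\ge L^5$, this gives
$$\delta^2\lesssim L^5(S_\mu+L^5)\le L^5(\delta+2\hat S_\mu).$$
Solving the quadratic inequality yields $\delta^2\lesssim L^{10}+L^5\hat S_\mu\lesssim L^5\hat S_\mu$. Each term on the right of (4) is therefore $\mathcal O(L^5)$, and there are $|U|\le D_\Phi+1\le2D_\Phi$ terms. This proves Theorem 1. $\blacksquare$

For Corollary 1, note that Lemma 1 and (3) give $|h_\mu|\le2n$ for $\mu\le n$. Since $h_\mu(0)=0$, we have $|T_\mu|\le2n^2$. Hence, for every sample,
$$\tilde\ell_{X^n}(p,\hat p)\le\max_{\mu\in U}\log(\hat n/\hat S_\mu)\lesssim\log n.$$

## 6. Future Directions

We chose the parameters to keep the proof short, and they are too conservative for practical sample sizes. It would be useful to learn how well the estimator performs with few interpolation nodes and a lower truncation level. Another question is the smallest power of $\log n$ for which Theorem 1 holds.
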